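# Policy Extraction in Almost Polynomial Time under Any State Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision tree policies are convenient to verify but hard to train. Policy extraction addresses this by letting a neural oracle guide the training. It has not been known whether an oracle makes a tree asymptotically easier to find when the state distribution is arbitrary, as it is in control. For trees of polynomial size in $n$ features, the best distribution-free running time has been $n^{O(\log n)}$ since 1989, with or without queries, and even at logarithmic depth. We break this bound. If the oracle's $Q$-function is uniformly close to a tree with depth $k$ and $L$ leaves, we extract a decision tree policy with error $\varepsilon$ in time $\mathrm{poly}(n)\cdot(k/\varepsilon)^{O(\log L)}$, under any distribution over real or Boolean features. For constant error, this is $n^{O(\log\log n)}$ at polylogarithmic depth and $n^{o(\log n)}$ at every subpolynomial depth. At logarithmic depth, we can also (i) keep the extracted tree as small as the target in time $n^{O(\log\log n)}$ and, when the oracle is itself a tree, (ii) reach inverse polynomial error in time $n^{O(\sqrt{\log n})}$, and (iii) for Boolean features, reproduce the oracle on every state in time $n^{O(\sqrt{\log n})}$.

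## 1 Introduction

Bastani, Pu, and Solar-Lezama [1] obtain verifiable controllers in three steps. They train a neural policy, called the *oracle*, extract a decision tree from it, and verify the tree. Their premise is that a tree which is hard to train directly becomes easier to train with the oracle's help. Their analysis, like that of Dagger [18], assumes a convex loss. The step of their algorithm Viper that builds the tree is a greedy heuristic.

Our goal is to prove this premise. The difficulty is the state distribution. Under the uniform distribution, Blanc, Lange, Qiao, and Tan [2] use queries to find a tree in time $n^{O(\log\log n)}$. The states visited by a controller, however, are far from uniform and have strongly dependent features. For general distributions, the best known bound is the $n^{O(\log L)}$ of Ehrenfeucht and Haussler [9], which uses no queries. Queries can discard irrelevant features, but this saves nothing when $L=n$. Koch, Strassle, and Tan [14, Conjecture 1] conjecture that no query algorithm returning a tree, of any size, runs in time $n^{o(\log L)}$.

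We show that queries replace the dimension $n$ in this bound by $k/\varepsilon$, where $k$ is the depth of the target. For each sampled state, we overwrite random features and watch how the oracle responds. This yields a *certificate*: a short list of features outside of which a few overwrites are harmless. In any set of states, only a few features occur in many certificates. A test on any other feature can be replaced by a fixed answer, and few states are affected. It therefore suffices to search over a few features at each node. No step of this argument depends on the distribution.

Our contributions are as follows. The bounds in parentheses take $L=\mathrm{poly}(n)$, and the previous bound in each case was $n^{O(\log n)}$.

- We extract a tree that is no deeper and no larger than the target in time $\mathrm{poly}(n)(k/\varepsilon)^{O(k)}$ (Theorem 2.3; $n^{O(\log\log n)}$ for logarithmic depth and constant error).
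- We extract a tree in time $\mathrm{poly}(n)(k/\varepsilon)^{O(\log L)}$ (Theorem 2.5; $n^{o(\log n)}$ for depth $n^{o(1)}$ and constant error). Thus, at constant error, the lower bound conjectured in [14] fails for every class of targets of subpolynomial depth. We do not settle it for targets of polynomial depth.
- We reach the small errors needed over long horizons (Theorem 2.6), and zero error for Boolean features (Theorem 3.1; both $n^{O(\sqrt{\log n})}$ for logarithmic depth).

**Related work.** Extracting trees by querying a network goes back at least to Craven and Shavlik [8]. The closest theoretical work is [2], from which we take the plan of pruning the target and then searching over influential features. Their pruning argument relies on the uniform distribution. In return, it allows any depth and is agnostic, so our results do not subsume theirs. Uniform-distribution learners can be lifted to distributions that are themselves shallow trees [3]. Learning and testing of bounded-depth trees is also studied in [6].

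If the output need not be a tree, polynomial-time query algorithms are known [5, 16]. If the output must be a tree within a constant factor of the target's size, and depth is unbounded, the problem is NP-hard [14, 15]. Without queries, Vardi [20] rules out time $n^{o(\log n/(\log\log n)^2)}$ under a subexponential LWE assumption. His hard targets are juntas of logarithmic depth, so under that assumption our speedups require queries away from the sampled states.

We borrow several other ideas. Certificates are classical in query complexity [7]. Tree learners are used to find certificates in [4], and we go in the opposite direction. Algorithm 2 modifies the recursion of [9]. Theorem 2.6 uses the square-root potential of Kearns and Mansour [12]. Theorem 3.1 builds on the technique of hitting the monomials of a polynomial [7, 13]. The counting step in Lemma 2.1 is a standard argument in the style of Chang's inequality [11].

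## 2 Policy Extraction

We first compute certificates, then give two search algorithms that use them, and finally bound the performance of the extracted policies in closed loop. All proofs are in Appendix A.

**Problem formulation.** The states are $S=S_1\times\dots\times S_n$, where $\{0,1\}\subseteq S_i\subseteq[0,1]$. The action set $A$ is finite. An internal node of a tree sends $s$ left if $s_i\le\theta$ and right otherwise. Constant tests can be deleted, so we may assume $\theta\in[0,1)$. In particular, the value $0$ always goes left and the value $1$ always goes right. At each internal node, we call a child with the fewest leaves *light* and the other child *heavy*. Arithmetic operations and comparisons have unit cost.

We can sample states from an unknown distribution $\mu$, and we can evaluate an oracle $Q:S\to\mathbb R^A$ at any state. We say $Q$ is *$(k,L,\delta)$-realizable* if there is a tree $\tau$, with depth at most $k$ and at most $L$ leaves labeled by vectors in $\mathbb R^A$, such that
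$$\|Q(s)-\tau(s)\|_\infty\le\delta\qquad(\forall s\in S).$$
The algorithms know $k$, $L$, and $\delta$, but not $\tau$. A policy $\pi$ *errs* at $s$ if
$$\max_{a\in A}Q(s,a)-Q(s,\pi(s))>10\delta,$$
and its *error* is the probability that it errs at $s\sim\mu$.

An important special case is an oracle that returns only the action of a tree policy $\pi^*$. Here we set $Q(s,a)=\mathbb I[a=\pi^*(s)]$ and $\delta=0$, so $\pi$ errs at $s$ exactly when $\pi(s)\ne\pi^*(s)$. This is distribution-free proper learning with membership queries.

Throughout, $2\le L\le2^k$, $r=\lfloor\log_2L\rfloor$, and $\varepsilon,\beta\in(0,1/2]$. We write $\mathrm{poly}$ for a fixed polynomial in $n$, $|A|$, and $\log(1/\beta)$.

**Certificates.** A *mask* is a vector $u\in\{0,1,*\}^n$, with support $\operatorname{supp}u=\{i:u_i\ne *\}$. The state $s[u]$ is obtained from $s$ by replacing $s_i$ with $u_i$ for each $i\in\operatorname{supp}u$. A set $C\subseteq[n]$ is a *certificate* for $s$ if
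$$\|\tau(s[u])-\tau(s)\|_\infty\le4\delta\quad\text{whenever }|\operatorname{supp}u|\le r\text{ and }C\cap\operatorname{supp}u=\varnothing .$$
Let $m=\lceil8k^2r\ln(16k)\rceil$. Note that $m$ does not depend on $n$.

**Lemma 2.1.** *Given any state $s$, we can compute a certificate for $s$ of size at most $m$, with probability at least $1-\beta$, in time $\mathrm{poly}\cdot(2k)^{O(r)}$.*

Our search algorithms receive a dataset (a multiset) $\mathcal D$ of $N$ states, each with a certificate $C(s)$ of size at most $m$. They also receive a parameter $\gamma\in(0,1/2]$. States have positive weights $w$, which equal one unless stated otherwise. For $X\subseteq\mathcal D$, the *frequent* features are
$$\mathrm{Freq}(X)=\big\{i:\ w(\{s\in X:i\in C(s)\})>\gamma\,w(X)\big\}.$$
Counting pairs $(s,i)$ with $i\in C(s)$ gives $|\mathrm{Freq}(X)|\le m/\gamma$.

**Extracting shallow trees.** We also need a short list of thresholds. For a feature $i$, the sets $\{s\in X:s_i\le\theta\}$ are nested. Group them by which interval $[h\gamma w(X),(h+1)\gamma w(X))$, for $h=0,1,\dots$, contains their weight. Let $\Theta(X,i)$ contain one threshold from each group. Then $|\Theta(X,i)|\le1+1/\gamma$. Every test on feature $i$ agrees with some test from $\Theta(X,i)$ on all of $X$ except a subset of weight at most $\gamma w(X)$.

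> **Algorithm 1.** $\mathrm{Fit}(X,F,j)$
>
> 1. Take all single leaves as candidates.
> 2. If $j>0$ and $X\neq\varnothing$, do the following for each $i\in F\cup\mathrm{Freq}(X)$ and $\theta\in\Theta(X,i)$. Split $X$ by the test $s_i\le\theta$, and call $\mathrm{Fit}(\cdot,F\cup\{i\},j-1)$ on both parts. Join each pair of returned trees under this test to form a candidate.
> 3. For each $l\le L$, return a candidate with at most $l$ leaves that errs on the least weight in $X$.

**Lemma 2.2.** *The call $\mathrm{Fit}(\mathcal D,\varnothing,k)$ makes $(k/\gamma)^{O(k)}$ recursive calls. It returns a tree with depth at most $k$ and at most $L$ leaves that errs on weight at most $k\gamma\,w(\mathcal D)$.*

**Theorem 2.3.** *Let $Q$ be $(k,L,\delta)$-realizable, and let $\mu$ be any distribution. In time $\mathrm{poly}\cdot(k/\varepsilon)^{O(k)}$, we can compute a decision tree policy with depth at most $k$ and at most $L$ leaves that, with probability at least $1-\beta$, has error at most $\varepsilon$.*

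**Extracting deep trees.** When $k\gg\log L$, exhaustive search is too slow. The recursion of [9] instead peels off one side of a test as soon as that side is fit by a simpler tree. It relies on noiseless data, whereas fixing the answers to tests introduces noise.

This noise has useful structure. Along any path, it is confined to the states whose certificates contain one of at most $r$ overwritten features. If the noise dominates a set that we try to peel off, then one of those features is frequent in that set. We can then guess the feature and discard the affected states.

Let $e_t=t(r+1)\gamma$. The *left cuts* of a set $Y$ along feature $i$ are the distinct sets $\{s\in Y:s_i\le\theta\}$ for $\theta\in\mathbb R$. The *right cuts* are their complements in $Y$.

> **Algorithm 2.** $\mathrm{Peel}(X,F,t)$
>
> 1. If $t=0$ or $X=\varnothing$, return a single leaf with the fewest errors on $X$.
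> 2. Set $F'=F\cup\mathrm{Freq}(X)$ and $Y=X$. Start an empty list of rules.
> 3. Make $k$ sweeps. In each sweep, do the following for every $i\in F'$ and both sides, left and right.
>    - Let $\varnothing=P_0\subset\dots\subset P_J=Y$ be the cuts of $Y$ on this side along $i$. To *examine* a cut $P$, call $\mathrm{Peel}(P,F',t-1)$. *Accept* $P$ if the result errs on at most $(e_{t-1}+r\gamma)|P|$ states of $P$.
>    - Set $\mathrm{lo}=0$ and $\mathrm{hi}=J+1$. While $\mathrm{hi}>\mathrm{lo}+1$, examine $P_h$ for $h=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$. Set $\mathrm{lo}=h$ if it is accepted, and $\mathrm{hi}=h$ otherwise.
>    - If $\mathrm{lo}>0$, append the rule that sends states passing the test for $P_{\mathrm{lo}}$ to its accepted tree. Remove $P_{\mathrm{lo}}$ from $Y$.
> 4. End the list with the default $\mathrm{Peel}(Y,F',t-1)$. The list is now a decision tree.
> 5. For each feature $i$ that is frequent in some cut examined in step 3, call $\mathrm{Peel}(X_{-i},F',t-1)$, where $X_{-i}=\{s\in X:i\notin C(s)\}$.
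> 6. Among all single leaves, the tree from step 4, and the trees from step 5, return one with the fewest errors on $X$.

**Lemma 2.4.** *The call $\mathrm{Peel}(\mathcal D,\varnothing,2r)$ makes $(k\log(2N)/\gamma)^{O(r)}$ recursive calls. It returns a tree with $(k/\gamma)^{O(r)}$ leaves that errs on at most $2r(r+1)\gamma N$ states of $\mathcal D$.*

**Theorem 2.5.** *Let $Q$ be $(k,L,\delta)$-realizable, and let $\mu$ be any distribution. In time $\mathrm{poly}\cdot(k/\varepsilon)^{O(\log L)}$, we can compute a decision tree policy with $(k/\varepsilon)^{O(\log L)}$ leaves that, with probability at least $1-\beta$, has error at most $\varepsilon$.*

**Reducing the error.** At $\varepsilon=1/\mathrm{poly}(n)$, the two bounds above no longer improve on [9]. For shallow targets, we recover an improvement by running $\mathrm{Fit}$ again at each leaf, with reweighted data.

**Theorem 2.6.** *Let the oracle return the actions of a tree policy $\pi^*$ of depth at most $k$. Let $\mu$ be any distribution, and let $b=\lceil\sqrt{\log_2(1/\varepsilon)}\,\rceil$. In time*
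$$\mathrm{poly}\cdot\varepsilon^{-O(1)}\cdot2^{O(k\log k+kb)},$$
*we can compute a tree policy of depth at most $bk$ that, with probability at least $1-\beta$, has error at most $\varepsilon$.*

**Closed-loop performance.** Consider a $T$-step MDP that we can simulate. Following [1], let $d_t^{(\pi)}$ be the state distribution of $\pi$ at time $t$, and let $J(\pi)$ be its cost. Let $V_t^{(\pi^*)}$ and $Q_t^{(\pi^*)}$ be the oracle's value function and $Q$-function. Let $\ell_{\max}$ bound $\max_aQ_t^{(\pi^*)}(s,a)-\min_aQ_t^{(\pi^*)}(s,a)$ for all $s$ and $t$.

**Corollary 2.7.** *Each of the following holds with probability at least $1-\beta$.*

*(i) Suppose that every $Q_t^{(\pi^*)}$ is $(k,L,\delta)$-realizable. In time $\mathrm{poly}\cdot T^{O(1)}(k/\varepsilon)^{O(\log L)}$, we can compute a policy $\hat\pi$, consisting of one tree per time step, such that*
$$J(\hat\pi)\le J(\pi^*)+T(10\delta+\varepsilon\ell_{\max}).$$

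*(ii) Suppose that $\pi^*$ is a stationary tree policy of depth $O(\log n)$, and that $T$, $|A|$, $1/\varepsilon$, and $\log(1/\beta)$ are polynomial in $n$. In time $n^{O(\sqrt{\log n})}$, we can compute a single stationary tree policy whose trajectory distribution is within total variation distance $\varepsilon$ of that of $\pi^*$.*

## 3 Verification

A tree with small error can still fail verification. In [1], a tree with perfect measured reward had a counterexample that the oracle did not have. A tree that equals the oracle on every state rules out such failures for all dynamics, properties, and horizons.

**Exact extraction.** For Boolean features, the known approach takes time $\mathrm{poly}(n)2^{O(k^2)}$. It learns the oracle as a polynomial [16], and then searches over trees on its at most $2^k$ relevant features. We lower the exponent by using monomials in place of certificates.

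**Theorem 3.1.** *Let $S=\{0,1\}^n$, and let the oracle return the actions of a tree policy $\pi^*$ of depth at most $k$. For any integer $1\le b\le k$, a deterministic algorithm using only oracle queries computes a tree equal to $\pi^*$ on all of $S$. The tree has depth at most $k+2k^2/b$, and the running time is*
$$\mathrm{poly}(n,|A|)\cdot2^{O(k\log k+kb+k^2/b)}.$$
*In particular, $b=\lceil\sqrt k\,\rceil$ gives depth $O(k^{3/2})$ in time $\mathrm{poly}(n,|A|)\cdot2^{O(k^{3/2})}$.*

The output is an ordinary axis-aligned tree, which is the form that the verification procedures of [1] take as input.

## 4 Conclusion

We have shown that an oracle lets us build decision tree policies much faster than the Ehrenfeucht–Haussler bound, under every state distribution, provided that the target has subpolynomial depth. Our guarantees require the oracle to be close to a tree at masked states as well as at visited ones. Some assumption off the distribution is needed for queries to help, since they add no power in distribution-free agnostic learning [10].

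Three questions remain. The first is whether targets of polynomial depth admit any speedup, which is what is left of the conjecture in [14]. The second is whether the exponent $3/2$ for exact extraction can be lowered. The third is whether certificates improve practical extraction algorithms, which we have not evaluated.

## A Proofs

### A.1 Proof of Lemma 2.1

*Proof.* Call a mask $u$ *active* if $\|Q(s[u])-Q(s)\|_\infty>2\delta$. Set
$$p=\frac1{8k},\qquad q=\frac12(16k)^{-r},\qquad\xi=\frac q{100k}.$$

Start with $C=\varnothing$ and proceed in rounds. In each round, consider a random mask with independent coordinates. Coordinates in $C$ equal $*$. Every other coordinate equals $0$, $1$, or $*$ with probabilities $p/2$, $p/2$, and $1-p$. Let
$$\alpha=\Pr[u\text{ is active}],\qquad\alpha_i=\Pr[u\text{ is active and }i\in\operatorname{supp}u].$$
Estimate these quantities by $\hat\alpha$ and $\hat\alpha_i$, using $O(\xi^{-2}\log(2kn/\beta))$ fresh masks. If $\hat\alpha<q/2$, return $C$. Otherwise, add to $C$ every $i$ with $\hat\alpha_i\ge3\hat\alpha/(4k)$.

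We run at most $k+1$ rounds, which gives the stated time. By Hoeffding's inequality, with probability at least $1-\beta$, every estimate is accurate to within $\xi$. Assume that this holds.

First, we show that the procedure stops only at a certificate. Suppose that a mask $u'$ witnesses that $C$ is not a certificate. Let $P'$ be the set of features on the path of $s[u']$ in $\tau$. The random mask agrees with $u'$ on $P'$ with probability at least $(p/2)^r(1-p)^k\ge q$. In that event $\tau(s[u])=\tau(s[u'])$, so $\|Q(s[u])-Q(s)\|_\infty>4\delta-2\delta$. Hence $\alpha\ge q$, and the procedure does not stop.

Next, we bound the number of rounds. In a round that does not stop, $\alpha\ge q/3$, so $\xi\le0.03\alpha/k$. Let $P$ be the set of features on the path of $s$. A mask whose support misses $P$ is not active, so some $i\in P\setminus C$ has $\alpha_i\ge\alpha/k$. This feature is added, because
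$$\hat\alpha_i\ge\frac{0.97\alpha}{k}\ge\frac{3(1.03\alpha)}{4k}\ge\frac{3\hat\alpha}{4k}.$$
Since $|P|\le k$, at most $k$ rounds add features.

Finally, we bound the size of $C$. In a round that does not stop, every added feature satisfies
$$\alpha_i\ge\frac{3(0.97\alpha)}{4k}-\frac{0.03\alpha}{k}\ge\frac{\alpha}{2k}.$$
Let $G=\{i:\alpha_i\ge\alpha/(2k)\}$ and $W=|G\cap\operatorname{supp}u|$. By Jensen's inequality,
$$e^{|G|/(2k)}\le e^{\mathbb E[W\mid\text{active}]}\le\frac{\mathbb E[e^W]}{\alpha}\le\frac{e^{(e-1)p|G|}}{\alpha}.$$
Since $\frac12-\frac{e-1}8>\frac14$, we obtain $|G|\le4k\ln(3/q)\le8kr\ln(16k)$. Summing over at most $k$ rounds gives $|C|\le m$. ∎

### A.2 Proof of Lemma 2.2

We say that a mask $u$ *spoils* $s$ if $C(s)\cap\operatorname{supp}u\neq\varnothing$. For a leaf $v$ of $\tau$, let $a_v$ be an action maximizing the vector at $v$. We use the following fact here and in Section A.3.

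> $(\ast)$ Suppose that $|\operatorname{supp}u|\le r$, that $u$ does not spoil $s$, and that $s[u]$ reaches the leaf $v$. Then the action $a_v$ does not err at $s$.

Indeed, $\|\tau(s[u])-Q(s)\|_\infty\le5\delta$. A maximizer of $\tau(s[u])$ is therefore within $10\delta$ of maximizing $Q(s)$.

*Proof.* Each call makes at most $2(k+m/\gamma)(1+1/\gamma)$ further calls, and the recursion has depth $k$. This gives the bound on the number of calls. The algorithm returns an optimal tree among those it can form, so it suffices to exhibit one such tree with small error.

We build this tree by descending $\tau$, carrying a set $X$, a feature set $F$, and a mask $u$. We start at the root with $X=\mathcal D$, $F=\varnothing$, and $u=(*,\dots,*)$. If $X$ is empty, we output any leaf. At a leaf $v$, we output $a_v$. At a node with test $s_i\le\theta$, we use the first of the following cases that applies.

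1. If $i\in\operatorname{supp}u$, move to the child selected by $u_i$.
2. If $i\in F\cup\mathrm{Freq}(X)$, output a test from $\Theta(X,i)$ that disagrees with $s_i\le\theta$ on weight at most $\gamma w(X)$. Mark the states where the two tests disagree as *lost*. Add $i$ to $F$, split $X$ by the new test, and continue into both children.
3. Otherwise, set $u_i\in\{0,1\}$ so that it selects the light child, and move there. Mark the states of $X$ with $i\in C(s)$ as lost. Since $i$ is not frequent, they have weight at most $\gamma w(X)$.

The result is a tree that $\mathrm{Fit}$ can form, with depth at most $k$ and at most $L$ leaves. The sets $X$ at nodes of equal depth in $\tau$ are disjoint. Hence the lost states have total weight at most $k\gamma w(\mathcal D)$.

Consider a state $s$ that is not lost, and suppose that it ends at the leaf $v$ with mask $u$. Each use of case 3 at least halves the number of leaves below the current node, so $|\operatorname{supp}u|\le r$. Also, $u$ does not spoil $s$. A feature can be masked only at its first test on the path, since afterwards it lies in $F\cup\operatorname{supp}u$. Thus, every test on a masked feature was answered according to $u$, and every other test was answered according to $s$. It follows that $s[u]$ reaches $v$. By $(\ast)$, the tree does not err at $s$. ∎

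### A.3 Proof of Lemma 2.4

*Proof.* The recursion has depth at most $2r$, so $|F'|\le2rm/\gamma$ in every call. A call therefore performs at most $B=4krm/\gamma$ binary searches. Each search examines $O(\log(2N))$ cuts, and each cut has at most $m/\gamma$ frequent features. This gives the bound on the number of calls. By induction on $t$, a call with budget $t$ returns a tree with at most $(B+1)^t$ leaves, which gives the bound on the size.

It remains to bound the error. For a set $X$ and a mask $u$, let $V(X,u)$ be the set of features in $\operatorname{supp}u$ that occur in the certificate of some state of $X$.

**Claim.** Let $v$ be a node of $\tau$, let $u$ be a mask, and let $\rho\ge0$ be an integer. Suppose that

- (a) the subtree at $v$ has fewer than $2^{\rho+1}$ leaves, and $|\operatorname{supp}u|+\rho\le r$;
- (b) every feature tested strictly above $v$ lies in $F\cup\operatorname{supp}u$;
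- (c) $s[u]$ passes through $v$ for every $s\in X$;
- (d) $t\ge2\rho+|V(X,u)|$.

Then $\mathrm{Peel}(X,F,t)$ errs on at most $|Z|+e_t|X|$ states of $X$, where $Z$ is the set of states of $X$ spoiled by $u$.

The lemma follows by taking $v$ to be the root, $u=(*,\dots,*)$, and $\rho=r$.

We prove the claim by induction on $t$. We may assume that $X\neq\varnothing$. If $v$ is a leaf, then by $(\ast)$ the single leaf $a_v$ errs only on $Z$, and the returned tree is at least as good. This covers $t=0$, since then $\rho=0$. So assume that $v$ is internal, in which case $\rho\ge1$ and $t\ge2$.

*Case 1: some feature $i\in\operatorname{supp}u$ is frequent in an examined cut.* Then $i\in V(X,u)$, whereas $i\notin V(X_{-i},u)$. The call on $X_{-i}$ in step 5 therefore satisfies (a)–(d) with the same $v$, $u$, and $\rho$. Since $X\setminus X_{-i}\subseteq Z$, the number of states of $X$ at which its result errs is at most
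$$|X\setminus X_{-i}|+|Z\cap X_{-i}|+e_{t-1}|X|=|Z|+e_{t-1}|X|.$$

*Case 2: no such feature exists.* Then every examined cut $P$ satisfies
$$|Z\cap P|\le r\gamma|P|.\tag{1}$$
We bound the error of the tree from step 4.

Define a path $v=v_0,v_1,\dots,v_g$ as follows. At a test on a feature in $\operatorname{supp}u$, follow the child selected by $u$. At a test on a feature in $F'\setminus\operatorname{supp}u$, follow the heavy child. Stop at a leaf or at a test on any other feature. Then $g\le k$.

We show by induction on $h\le g$ that, after $h$ sweeps, $s[u]$ passes through $v_h$ for all $s\in Y$. For $h=0$, this is (c). The property persists as $Y$ shrinks. If $v_h$ tests a masked feature, the step to $h+1$ is immediate.

Otherwise, $v_h$ tests some $i\in F'\setminus\operatorname{supp}u$. Consider the binary search in sweep $h+1$ for feature $i$, on the side of the light child $v'$ of $v_h$. The states $s\in Y$ for which $s[u]$ goes to $v'$ form a cut $P_{j}$. For every examined cut $P\subseteq P_j$, the call $\mathrm{Peel}(P,F',t-1)$ satisfies (a)–(d) with $v'$, $u$, and $\rho-1$. By the induction on $t$ and by (1), such a cut is accepted. Hence $\mathrm{hi}>j$ throughout the search, and $\mathrm{lo}\ge j$ at its end. All of $P_j$ is removed from $Y$, which completes the step.

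Thus, in step 4, $s[u]$ passes through $v_g$ for every $s\in Y$. There are two possibilities for the default call.

- If $v_g$ is a leaf, the default call satisfies (a)–(d) with $v_g$, $u$, and $0$ in place of $\rho$.
- Otherwise, $v_g$ tests a feature $i\notin F'\cup\operatorname{supp}u$. By (b) and the definition of the path, $i$ is not tested above $v_g$. Extend $u$ to $u'$ by setting coordinate $i$ to select the light child $v'$ of $v_g$. Then (a)–(c) hold for the default call with $v'$, $u'$, and $\rho-1$. Condition (d) holds because
$$2(\rho-1)+|V(Y,u')|\le2\rho+|V(X,u)|-1\le t-1.$$
Since $i\notin\mathrm{Freq}(X)$, the mask $u'$ spoils at most $|Z|+\gamma|X|$ states of $Y$.

In both cases, the default tree errs on at most $|Z|+\gamma|X|+e_{t-1}|Y|$ states of $Y$. The removed cuts partition $X\setminus Y$, and each of them was accepted. The number of errors made by the whole list is therefore at most
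$$(e_{t-1}+r\gamma)(|X|-|Y|)+|Z|+\gamma|X|+e_{t-1}|Y|\le|Z|+e_t|X|.\qquad∎$$

### A.4 Proof of Theorems 2.3 and 2.5

*Proof.* Trees with at most $L'$ leaves assign actions to $N$ given states in at most $(4n(N+1)|A|)^{L'}$ ways. The same bound applies to the sets of states at which they err. By the Vapnik–Chervonenkis inequality [19], a sample from $\mu$ of size
$$N=O\!\left(\frac{L'\log(L'n|A|/\varepsilon)+\log(1/\beta)}{\varepsilon^2}\right)\tag{2}$$
has the following property with probability at least $1-\beta/2$: every such tree has error within $\varepsilon/2$ of its sample error.

Draw this sample. Apply Lemma 2.1 to each sampled state, with failure probability $\beta/(2N)$. If any returned set has more than $m$ elements, output an arbitrary leaf. It now suffices to find a tree with sample error at most $\varepsilon/2$.

For Theorem 2.3, take $L'=L$, and apply Lemma 2.2 with $\gamma=\varepsilon/(2k)$.

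For Theorem 2.5, apply Lemma 2.4 with $\gamma=\varepsilon/(4r(r+1))$. Take $L'=(k/\varepsilon)^{O(r)}$ to be its size bound, which does not depend on $N$. The number of calls contains a factor $(\ln 2N)^{j}$ with $j=O(r)$. Since $x^j\le j!\,e^x$ for $x\ge0$, this factor is at most $2N(2r)^{O(r)}$.

In both cases, the work per call is polynomial in $N$, $L'$, $n$, $|A|$, and $k/\varepsilon$. The stated running times follow. ∎

### A.5 Proof of Theorem 2.6

*Proof.* Take $L=2^k$. Draw a sample of size (2) with $L'=2^{bk}$, and compute certificates as above. Let $\eta=(\varepsilon/2)^{2/b}/16$ and $\gamma=\eta/k$.

For a set $X$ of sampled states, let $z(X)$ be the number of states whose oracle action differs from the most common one in $X$. Define $\Phi(X)=\sqrt{|X|\,z(X)}$, so that $z(X)\le\Phi(X)\le|X|$.

Suppose that $z=z(X)>0$, and let $a$ be the most common action. Let $X_0$ be the set of states with oracle action $a$, and let $X_1=X\setminus X_0$. Give each of these two sets total weight one, spread evenly, and run $\mathrm{Fit}(X,\varnothing,k)$. By Lemma 2.2, the resulting tree errs on at most $2\eta|X|$ states of $X_0$ and on at most $2\eta z$ states of $X_1$.

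For a leaf $\lambda$ of this tree, let $X_\lambda$ be the set of states reaching it. Let $x_\lambda$ and $y_\lambda$ count those from $X_0$ and $X_1$, respectively. Let $y'_\lambda$ count those from $X_1$ at which the tree errs.

At a leaf labeled $a$, we have $z(X_\lambda)\le y'_\lambda$. By Cauchy–Schwarz, these leaves have total potential at most $\sqrt{2\eta|X|z}$.

At the other leaves, the tree errs on every state from $X_0$, so $\sum x_\lambda\le2\eta|X|$ over these leaves. Moreover, $z(X_\lambda)\le\min\{y_\lambda,\ x_\lambda+y'_\lambda\}$, so
$$\Phi(X_\lambda)^2=(x_\lambda+y_\lambda)\,z(X_\lambda)\le y_\lambda(2x_\lambda+y'_\lambda).$$
By Cauchy–Schwarz, these leaves have total potential at most $\sqrt{6\eta|X|z}$.

Adding the two bounds gives $\sum_\lambda\Phi(X_\lambda)\le4\sqrt\eta\,\Phi(X)$.

Start from a single leaf. For $b$ rounds, apply this refinement to every leaf with positive potential. Then label each leaf by its most common action. The result has depth at most $bk$, and it errs on at most $(4\sqrt\eta)^bN=\varepsilon N/2$ sampled states.

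We run $\mathrm{Fit}$ at most $bN$ times. Since $\log(1/\eta)=O(b)$, each run makes $2^{O(k\log k+kb)}$ calls, which gives the stated time. ∎

### A.6 Proof of Corollary 2.7

*Proof.* For (i), we use forward training [17]. For $t=0,\dots,T-1$, apply Theorem 2.5 to $Q_t^{(\pi^*)}$ and $\mu=d_t^{(\hat\pi)}$, with failure probability $\beta/T$. This distribution depends only on the trees already built. The telescoping identity of [1, Lemma 2.1] also holds for time-dependent policies, and gives
$$J(\hat\pi)-J(\pi^*)=\sum_{t=0}^{T-1}\mathbb E_{s\sim d_t^{(\hat\pi)}}\Big[V_t^{(\pi^*)}(s)-Q_t^{(\pi^*)}(s,\hat\pi_t(s))\Big].$$
Since $V_t^{(\pi^*)}(s)\le\max_aQ_t^{(\pi^*)}(s,a)$, each term is at most $10\delta+\varepsilon\ell_{\max}$.

For (ii), apply Theorem 2.6 with $\mu=T^{-1}\sum_td_t^{(\pi^*)}$ and error $\varepsilon/T$. Couple the trajectories of $\hat\pi$ and $\pi^*$ until their actions first differ. They separate with probability at most
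$$\sum_{t=0}^{T-1}\Pr_{s\sim d_t^{(\pi^*)}}[\hat\pi(s)\ne\pi^*(s)]\le\varepsilon.\qquad∎$$

### A.7 Proof of Theorem 3.1

*Proof.* Identify the actions with the integers $1,\dots,|A|$. Let $f$ be the unique multilinear polynomial equal to $\pi^*$ on $\{0,1\}^n$. Splitting at the root gives $f=(1-s_i)f_0+s_if_1$. By induction, $f$ has degree at most $k$ and at most $3^k$ monomials.

Kushilevitz and Mansour [16] give a deterministic algorithm that, from membership queries to a Boolean function computed by a depth-$k$ tree, finds its exact Fourier expansion in time $\mathrm{poly}(n,2^k)$. We apply it to each function $\mathbb I[\pi^*(s)=a]$. Expanding the characters, each of which has degree at most $k$, yields $f$ explicitly.

Let $g$ be any restriction of $f$, and suppose that it has $M>0$ nonconstant monomials. Call a feature *frequent* if it occurs in more than $2^{-b}M/k$ of them. There are at most $k^22^b$ frequent features.

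**Claim.** There is a tree of depth at most $k$, testing only frequent features, such that the restriction of $g$ at each leaf has at most $2^{-b}M$ nonconstant monomials.

To prove the claim, take a tree of depth at most $k$ for $g$ that repeats no feature along a path. Remove each test on an infrequent feature by following its $0$-branch. Consider a remaining leaf. Let $\sigma$ be the partial assignment given by the remaining tests on its path, and let $U$ be the set of features whose tests were removed from that path.

Setting the features in $U$ to $0$ makes $g|_\sigma$ constant. This substitution deletes the monomials that meet $U$ and leaves all others unchanged. Hence every nonconstant monomial of $g|_\sigma$ meets $U$. Each such monomial comes from a monomial of $g$ that meets $U$, and each monomial of $g$ gives rise to at most one. Their number is thus at most $|U|\cdot2^{-b}M/k\le2^{-b}M$, which proves the claim.

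We can find such a tree by exhaustive recursion over the frequent features, minimizing the largest number of nonconstant monomials at a leaf. This takes time $(2k^22^b)^{k}\,\mathrm{poly}(n,|A|,2^k)$.

Start with $g=f$, and repeat this step at every leaf where the restriction is not constant. After $R=\lfloor2k/b\rfloor+1$ rounds, each leaf has at most $3^k2^{-bR}<1$ nonconstant monomials. The restriction at each leaf is therefore constant, and we label the leaf with that action.

The resulting tree equals $\pi^*$ and has depth at most $kR\le k+2k^2/b$. We perform at most $2^{kR}$ searches, which gives the stated running time. ∎
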